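# Microclustering in Kolchin Partition Models with a Random Cluster-Size Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

A Kolchin partition model draws a number of clusters and then draws their sizes from a distribution $\mu$. Existing proofs that the largest cluster holds a vanishing fraction of the $n$ data points treat $\mu$ as known, although in practice it is given a prior. Zanella et al. (2016) proved this microclustering property for a fixed negative binomial $\mu$, and supported it by simulation for their negative binomial–Dirichlet (NBD) model. We extend their theorem, with an exponential bound, to all priors on $\mu$ that satisfy a light-tail condition. For Dirichlet, Pitman–Yor, and other stick-breaking priors with an almost decreasing base measure, we give a necessary and sufficient condition. These results establish microclustering for the NBD model. With a geometric base measure, its largest cluster is asymptotic to an explicit multiple of $\sqrt n$, and for most $n$ the error has exact order $n^{3/10}$. In contrast, the beta hyperprior proposed for the negative binomial model destroys the property.

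## 1 Introduction

In entity resolution, a cluster is the set of records that describe one individual, so no cluster should occupy an appreciable share of a large database. Miller et al. [2] and Zanella et al. [1] formalized this requirement as the microclustering property. To meet it, Zanella et al. proposed two Kolchin partition (KP) models, each with a prior on the cluster-size distribution $\mu$: the negative binomial–negative binomial (NBNB) model and the NBD model. Their theorem [1, theorem 1] covers a variant of the NBNB model in which $\mu$ is fixed.

Much more is now known for fixed $\mu$. Gourdon [5], Stufler [6], and Baeriswyl and Stufler [7] describe the largest cluster in a wide range of regimes. Betancourt, Zanella, and Steorts [3] prove microclustering for a related model when $\mu$ is fixed and has finite mean. Other constructions give up exchangeability [4] or let a parameter grow with the sample size [8]. None of these results covers a KP model with random $\mu$, and [3, section 2.3] lists the asymptotic behavior of the NBNB and NBD models as unresolved.

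We address that case. In section 2, we fix notation and explain why results for fixed $\mu$ do not transfer. In section 3, we extend the theorem of [1] to general priors (theorem 1), characterize microclustering for stick-breaking priors (theorem 2), and determine the size of the largest cluster (theorems 3 and 4). Section 4 contains examples, and the appendices contain the proofs.

## 2 The Microclustering Property

Let $\kappa$ be a distribution on $\mathbb N=\{1,2,\dots\}$, and let $\mu$ be a random distribution on $\mathbb N$ with mean $\nu=\mathbb E[\mu]$. Draw
$$K\sim\kappa\qquad\text{and, independently,}\qquad N_1,N_2,\ldots\mid\mu\overset{\text{iid}}{\sim}\mu .$$
Put $S_k=N_1+\dots+N_k$ and $N=S_K$. The KP model partitions $\{1,\dots,N\}$ uniformly at random into clusters of sizes $N_1,\dots,N_K$. We use three further statistics:

- $M$ is the largest cluster size.
- $M'$ is the largest size strictly below $M$, with $M'=0$ if there is none.
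- $R$ is the number of data points in clusters of size strictly below $M$.

We write $K_n,M_n,M_n',R_n$ for these variables conditioned on $N=n$, and take limits along those $n$ with $P(N=n)>0$. The model has the **microclustering property** if $M_n/n\to0$ in probability. As in the theorem of [1], neither $\kappa$ nor the prior depends on $n$.

The conditioning applies to the joint law of $\mu$ and the partition, which is the law targeted by the samplers in [1, sections 3.1 and 3.2]. It therefore reweights the prior by $P(N=n\mid\mu)$. The ratio of this factor at two values of $\mu$ can be exponentially large in $n$, so a limit theorem for each fixed $\mu$ cannot be averaged over the prior. Section 3.1 shows that the conclusion can actually fail.

Throughout, $X\sim\nu$ is independent of $K$, and
$$\bar\nu(x)=P(X\ge x),\qquad G(x)=P(KX\ge x),\qquad \hat\mu(s)=\sum_m\mu_ms^m,\qquad \hat\nu(s)=\mathbb E[\hat\mu(s)].$$
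The letters $c$ and $C$ denote positive constants that depend on the model and may change between occurrences. We write $f\asymp g$ when $cg\le f\le Cg$. The distribution $\mathrm{NegBin}(a,q)$ is truncated to $\mathbb N$, with mass at $k$ proportional to $\Gamma(k+a)q^k/k!$.

## 3 Kolchin Partition Models with Random Size Distributions

Our first result places no structural restriction on the prior.

**Theorem 1.** *Suppose that $\kappa_k>0$ for all $k$, that $\kappa_k^{1/k}\to q\in(0,1)$, and that $\mu_1>0$ almost surely. Suppose also that, for some $s>1$,*
$$\hat\nu(s)<\infty\qquad\text{and}\qquad P\big(q\hat\mu(s)>1\big)>0. \tag{1}$$
*Then there is $c>0$ such that, for every $\epsilon>0$ and all sufficiently large $n$,*
$$P(M_n\ge\epsilon n)\le e^{-c\epsilon n}.$$

Condition (1) holds whenever $1<q\hat\nu(s)<\infty$. In particular, it holds for every prior whose mean is $\mathrm{NegBin}(r,p)$, because then $\hat\nu(s)\uparrow\infty$ as $s\uparrow1/p$.

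### 3.1 The NBNB Model

Let $\kappa=\mathrm{NegBin}(a,q)$ and $\mu=\mathrm{NegBin}(r,p)$. The theorem of [1] states that $M_n/n\to0$ in probability when $r$ and $p$ are fixed and both distributions are left untruncated. Deleting the empty clusters turns that model into the truncated one, with $q$ replaced by $q(1-\mu_0)/(1-q\mu_0)$, where $\mu_0=(1-p)^r$. It is thus a special case of theorem 1 with a point-mass prior.

The NBNB model itself gives $r$ a gamma prior and $p$ an independent $\mathrm{Beta}(u,v)$ prior. Its behavior is governed by the following necessary condition.

**Proposition 1.** *Suppose that $\kappa_1>0$ and that $K$ has moments of all orders. For any prior on $\mu$, if $\mathbb E[X^s]=\infty$ for some $s>0$, then $\limsup_nP(M_n=n)>0$.*

In the NBNB model, $\mathbb E[X\mid r,p]\ge rp/(1-p)$. Jensen's inequality then gives $\mathbb E[X^s]=\infty$ for $s\ge\max(1,v)$. Hence **the NBNB model with its hyperpriors lacks the microclustering property**, although it has the property for each fixed $(r,p)$. This is consistent with the simulations in [1, section 3.3], which fix $r$ and $p$.

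### 3.2 The NBD Model

The NBD model has $\kappa=\mathrm{NegBin}(a,q)$ and draws $\mu$ from a Dirichlet process with concentration $\alpha$ and base measure $\nu$. We treat the larger class of **stick-breaking priors** [9, 10]:
$$\mu=\sum_{h\ge1}w_h\delta_{X_h},\qquad w_h=V_h\prod_{i<h}(1-V_i).$$
Here $V_h\sim\mathrm{Beta}(a_h,b_h)$ and $X_h\sim\nu$ are all independent, and $\sum_hw_h=1$ almost surely. The Dirichlet process has $(a_h,b_h)=(1,\alpha)$. Pitman–Yor processes also belong to this class.

Suppose that $\nu_1>0$ and that $\hat\nu(s)<\infty$ for some $s>1$. Then $\mu_1>0$ almost surely. If $\nu$ has infinite support, choose $m$ with $\nu_m>0$ and $qs^m>2$. On the event $\{V_1>1/2,\ X_1=m\}$ we have $q\hat\mu(s)>1$, so (1) holds. If the support is finite, (1) holds for any $s>1/q$. By theorem 1, **the NBD model has the microclustering property for every such base measure**, including the geometric one used in [1].

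An exponential moment is not necessary. To state the exact condition, we allow any unbounded $K$ such that, for some constant $A$,
$$\mathbb E[K\mid K\ge y]\le Ay\qquad\text{for all real }y\ge1. \tag{2}$$
Negative binomial distributions, Poisson distributions, and power laws with finite mean satisfy (2). We call $\nu$ *almost decreasing* if, for some constant $D$, we have $\nu_m\le D\nu_l$ whenever $l\le m$. Every positive, eventually nonincreasing $\nu$ qualifies.

**Theorem 2.** *Let $\kappa$ satisfy (2), and let $\mu$ have a stick-breaking prior with an almost decreasing base measure $\nu$. The following are equivalent.*

*(a) The model has the microclustering property.*

*(b) $K_n\to\infty$ in probability.*

*(c) For every $\epsilon>0$, $P(M\ge\epsilon N\mid N\ge n)\to0$ as $n\to\infty$.*

*(d) For every $\epsilon>0$, $P(X\ge\epsilon x)=o\big(P(KX\ge x)\big)$ as $x\to\infty$.*

*For an arbitrary base measure, (a) $\Rightarrow$ (b) $\Rightarrow$ (c) $\Leftrightarrow$ (d).*

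Condition (d) involves only two independent random variables and does not depend on the stick-breaking parameters. For the NBD model, it does not depend on $a$ or $q$ either.

**Corollary 1.** *The NBD model with an almost decreasing base measure $\nu$ has the microclustering property if and only if*
$$\lim_{x\to\infty}\frac{\sum_m\nu_me^{-2x/m}}{\sum_m\nu_me^{-x/m}}=0 .$$

### 3.3 The Size of the Largest Cluster

When $\kappa$ and $\nu$ have regular tails, we can replace $o_p(n)$ by an exact rate.

**Theorem 3.** *Let $\mu$ have a stick-breaking prior. Suppose that all $\kappa_k$ and $\nu_m$ are positive, with $-\log\kappa_k\sim\lambda k$ and $-\log\nu_m\sim\beta m^\gamma$ for some $\lambda,\beta,\gamma>0$. Put*
$$m_n=\Big(\frac{\lambda n}{\beta\gamma}\Big)^{1/(1+\gamma)}.$$
*Then, in probability,*
$$\frac{M_n}{m_n}\to1,\qquad \frac{K_n}{n/m_n}\to1,\qquad \frac{R_n}{n}\to0,$$
*and the proportion of clusters whose size is exactly $M_n$ tends to one.*

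The NBD simulation in [1] has $q=1/2$ and $\nu_m=2^{-m}$. That model therefore produces about $\sqrt n$ clusters, almost all of one common size close to $\sqrt n$.

The common size must nearly divide $n$. As a result, the second-order behavior depends on the arithmetic of $n$.

**Theorem 4.** *Let $\kappa=\mathrm{NegBin}(a,q)$, and let $\mu$ have a stick-breaking prior with base measure $\mathrm{NegBin}(r,p)$, so that $m_n=\sqrt{n\log q/\log p}$.*

*(i) Along all integers, $M_n=m_n+O_p(n^{3/8})$ and $R_n=O_p(n^{1/2})$.*

*(ii) For every $\eta>0$ there is $B<\infty$ such that, for all large $Y$, all but at most $\eta Y$ integers $n\in(Y,2Y]$ satisfy*
$$P\left(\frac1B\le\frac{|M_n-m_n|}{n^{3/10}}\le B\ \text{ and }\ \frac1B\le\frac{R_n}{n^{1/5}}\le B\right)\ge1-\eta .$$

## 4 Examples

In this section, $\mu$ has a stick-breaking prior unless stated otherwise.

**Rapidly decaying tails.** Suppose that $\bar\nu(2x)/\bar\nu(x)\to0$. Choose $k\ge2/\epsilon$ with $\kappa_k>0$. Then $G(x)\ge\kappa_k\bar\nu(\epsilon x/2)$, so (d) holds. This covers discretized lognormal and Weibull base measures.

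For instance, let $\nu_m\propto e^{-\sqrt m}$ and let $\kappa$ be negative binomial. If $\mu$ is fixed at $\nu$, then $n-M_n=O_p(1)$ [6, theorem 3.11(ii)]. Under a Dirichlet prior centered at $\nu$, however large its concentration, theorem 3 shows that $M_n$ has order $n^{2/3}$. A prior can thus create microclustering as well as destroy it.

**Power laws.** Let $\kappa_k\propto k^{-1-\xi}$ and $\nu_m\propto m^{-1-\zeta}$, with $\xi>1$ and $\zeta>0$. Then
$$G(x)\asymp x^{-\zeta}\sum_{k\le x}k^{\zeta-\xi-1}+x^{-\xi}.$$
By theorem 2, microclustering holds exactly when $\zeta\ge\xi$.

**An irregular base measure.** The almost-decreasing assumption cannot be removed from the implication (d) $\Rightarrow$ (a). Let $\kappa$ be negative binomial and
$$\nu\propto\sum_{j\ge0}e^{-j^2}\delta_{2^j}+\sum_{j\in\{2,4,8,\dots\}}e^{-j^2}\delta_{2^j-1}.$$
We have $\bar\nu(x)\asymp e^{-j^2}$ for $x\in(2^{j-1},2^j]$, so (d) holds by the first example.

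Take $n=2^j-1$, with $j$ a large power of two. On $\{N=n,\ 2\le K\le j^3\}$, we have $n/j^3\le M<n$, which forces $M$ to be a power of two. Then $R\equiv n\equiv-1\pmod M$, so $M'\ge(M-1)/j^3\ge n/(2j^6)$. By inequality (5) in appendix A, this event has probability at most
$$j^6\,\bar\nu\big(n/(2j^6)\big)^2=e^{-(2+o(1))j^2}.$$
Also $P(K>j^3)\le e^{-cj^3}$, whereas $P(K=1,N=n)\asymp e^{-j^2}$. Therefore $P(M_n=n)\to1$ along these $n$.

## 5 Summary

A prior on the cluster-size distribution can change the large-sample behavior of a KP model completely. We extended the microclustering theorem of [1] to general light-tailed priors and found an exact criterion for stick-breaking priors with almost decreasing base measures. With fixed hyperparameters, the NBD model simulated in [1] has the property, while the hierarchical NBNB model does not. Even that NBD model has typical clusters of size about $\sqrt n$, far larger than entity resolution calls for. Our results do not cover choices of $\kappa$ that vary with $n$, such as those used in the data analyses of [1].

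## Appendix A: Derivation of Bounds for Stick-Breaking Priors

Write $N_i=X_{Z_i}$, where the labels $Z_i$ are iid from $(w_h)$ given the weights and are independent of $(X_h)$. A label can be generated by visiting $h=1,2,\dots$ in turn and stopping at $h$ with probability $V_h$.

For a given $k$, let $J_h=\#\{i\le k:Z_i=h\}$. Given $J_1,\dots,J_{h-1}$, the count $J_h$ is beta-binomial with $t=k-\sum_{i<h}J_i$ trials and parameters $(a_h,b_h)$. By Stirling's formula, for fixed $h$ its mass at $j$ is
$$\asymp(j+1)^{a_h-1}(t-j+1)^{b_h-1}(t+1)^{1-a_h-b_h},\qquad\text{uniformly in }0\le j\le t. \tag{3}$$

**Lemma 1.** *Set $\nu_0=1$. For any stick-breaking prior,*
$$P(N=n,\ M\ge x)\le\mathbb E[K]\sup_{m\ge x}\nu_m\qquad(x>0), \tag{4}$$
$$P(K=k,\ M=m,\ M'=m')\le k^2\kappa_k\nu_m\nu_{m'}. \tag{5}$$
*Moreover, if $n=km+i\ell+j\ge2$ for integers $k,m,\ell\ge1$ and $i,j\ge0$, then*
$$P(N=n)\ge n^{-C}\kappa_{k+i+j}\,\nu_m\nu_\ell\nu_1. \tag{6}$$

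*Proof.* Condition on all labels and on all $X_h$ with $h\ne Z_1$. Then $N_1$ has law $\nu$, and $S_k$ is a strictly increasing function of $N_1$. Hence $P(S_k=n,N_1\ge x)\le\sup_{m\ge x}\nu_m$. A union bound over clusters gives (4).

Different sizes require different labels, so $P(N_1=m,N_2=m')\le\nu_m\nu_{m'}$ when $m\ne m'$. A union bound over pairs of clusters gives (5) for $m'>0$. For $m'=0$, use a union bound over single clusters.

For (6), consider the event that $K=k+i+j$, $(J_1,J_2,J_3)=(k,i,j)$, and $(X_1,X_2,X_3)=(m,\ell,1)$. It implies $N=n$. Since $k+i+j\le n$, each of the three beta-binomial masses is at least $n^{-C}$ by (3). ∎

## Appendix B: Proofs for Arbitrary Priors

Exponential tilting and renewal theory are standard tools when $\mu$ is fixed; see [3, 6]. Here we tilt at the essential infimum of a random tilting parameter. We use the renewal theorem [11]: if $f$ is a distribution on $\mathbb N$ with $f_1>0$ and finite mean, then $\sum_kf^{*k}_n\to1/\sum_mmf_m$, where $f^{*k}$ is the $k$-fold convolution.

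*Proof of theorem 1.* Almost surely, $\hat\mu$ is finite, continuous, and increasing on $[1,s]$, and $q\hat\mu(1)<1$. Define
$$\tau=\max\{z\in[1,s]:q\hat\mu(z)\le1\},\qquad\tau_*=\operatorname{ess\,inf}\tau .$$
By (1), $1\le\tau_*<s$. Also $q\hat\mu(\tau_*)\le1$ almost surely. The assumptions on $\kappa$ provide a sequence $\delta_n\to0$ such that $e^{-\delta_nn}\le\kappa_kq^{-k}\le e^{\delta_nn}$ for all $k\le n$.

Fix $z\in(\tau_*,s)$. The event $\{\tau<z\}$ has positive probability. On it, $f_m=q\mu_m\tau^m$ is a probability distribution with $f_1>0$, and its mean is finite because $\tau<s$. On this event the renewal theorem gives
$$z^nP(N=n\mid\mu)=(z/\tau)^n\sum_{k\le n}\kappa_kq^{-k}f_n^{*k}\ge(z/\tau)^ne^{-\delta_nn}\sum_kf^{*k}_n\to\infty .$$
By Fatou's lemma, $P(N=n)\ge z^{-n}$ for all large $n$.

On the other hand, a union bound over clusters gives
$$\tau_*^nP(N=n,M\ge x\mid\mu)\le\sum_{k\le n}k\kappa_k\,\hat\mu(\tau_*)^{k-1}\sum_{m\ge x}\mu_m\tau_*^m\le n^2e^{\delta_nn}(\tau_*/s)^x\hat\mu(s).$$
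Take expectations, put $x=\epsilon n$, and divide by $P(N=n)$. This yields
$$\limsup_n\frac1n\log P(M_n\ge\epsilon n)\le\log(z/\tau_*)-\epsilon\log(s/\tau_*).$$
Letting $z\downarrow\tau_*$ proves the theorem with $c=\frac12\log(s/\tau_*)$. ∎

The next argument compares truncated moments, in the spirit of Rudin [12].

*Proof of proposition 1.* For $T>0$, we have $\min(N,T)^s\le K^s\sum_{i\le K}\min(N_i,T)^s$. Therefore
$$\mathbb E[\min(N,T)^s]\le\mathbb E[K^{s+1}]\,\mathbb E[\min(X,T)^s].$$
Let $\delta=1/(2\mathbb E[K^{s+1}])$, and suppose that $\nu_n\le\delta P(N=n)$ for all $n>n_0$. Then
$$\mathbb E[\min(X,T)^s]\le n_0^s+\tfrac12\mathbb E[\min(X,T)^s].$$
Rearranging and letting $T\to\infty$ gives $\mathbb E[X^s]\le2n_0^s$, a contradiction. Thus $P(M_n=n)=\kappa_1\nu_n/P(N=n)>\kappa_1\delta$ for infinitely many $n$. ∎

## Appendix C: Proof of the Microclustering Criterion

Condition (2) gives $\mathbb E[K]\le A$. A union bound and Markov's inequality then give, respectively,
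$$P(M\ge x)\le A\bar\nu(x),\qquad P(y\le K\le2Ay)\ge\tfrac12P(K\ge y)\quad(y\ge1). \tag{7}$$

We need a lower bound on the probability of hitting $n$ exactly, without the polynomial loss in (6).

**Lemma 2.** *Suppose that $\mathbb E[X]<\infty$ and $\nu_1\nu_2>0$. For all $k\ge16$ and $n>4k\,\mathbb E[X]$,*
$$P(S_k=n)\ge\frac ck\min_{1\le l\le8n/k}\nu_l .$$

We derive theorem 2 from this lemma and prove the lemma afterward.

*Proof of theorem 2.* Since $K\ge N/M$, (a) implies (b). The next two steps allow any base measure.

**(d) implies (c).** For every $k$, we have $S_k\ge J_1X_1$ and $P(J_1\ge k/2)\ge\frac12P(V_1\ge\frac12)$. Since $J_1$ and $X_1$ are independent, $P(N\ge n)\ge cG(2n)$. By (7),
$$P(M\ge\epsilon N\mid N\ge n)\le\frac{A\bar\nu(\epsilon n)}{cG(2n)}\to0 .$$

**If (d) fails, then (b) and (c) fail.** In this case there are $\epsilon\in(0,1]$ and $B<\infty$ such that $0<G(x)\le B\bar\nu(\epsilon x)$ for an unbounded set of $x$. Fix such an $x$. Put $N_i^-=N_i\mathbf 1(N_i<\epsilon x)$ and $N^-=\sum_{i\le K}N_i^-$. By convexity,
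$$(N^--x)_+\le\frac1K\sum_{i\le K}(KN_i^--x)_+ .$$
Each $N_i$ has law $\nu$ and is independent of $K$. Taking expectations and applying (2) with $y=x/m$, we obtain
$$xP(N^-\ge2x)\le\sum_{m<\epsilon x}\nu_m\,m\,\mathbb E\big[K\mathbf 1(K\ge x/m)\big]\le AxG(x).$$
Together with (7), this gives $P(N\ge2x)\le A(B+1)\bar\nu(\epsilon x)$.

Now fix $k\ge2/\epsilon$ with $\kappa_k>0$. The event that all $k$ labels equal one shows that
$$P(K=k,\ N\ge2x)\ge\kappa_k\,\mathbb E[V_1^k]\,\bar\nu(\epsilon x).$$
So $P(K=k\mid N\ge2x)$ is bounded away from zero on an unbounded set of $x$. This contradicts (c), because $K=k$ implies $M\ge N/k$. It also contradicts (b), because this conditional probability is an average of $P(K_n=k)$ over $n\ge2x$.

**(d) implies (a).** Let $\nu$ be almost decreasing. If its support is finite, $M$ is bounded and (a) is immediate. Otherwise all $\nu_m$ are positive.

We first show that $\mathbb E[X]<\infty$. For every $T$,
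$$\int_0^TG(x)\,dx=\mathbb E[\min(KX,T)]\le A\,\mathbb E[\min(X,T)]=A\int_0^T\bar\nu(x)\,dx .$$
If the last integral diverged as $T\to\infty$, this would contradict $\bar\nu=o(G)$. Hence lemma 2 applies.

Fix an integer $m_0>64A\,\mathbb E[X]$, and let $n\ge 2m_0$. Let $\mathcal P$ be the set of integer pairs $(k,m)$ with
$$m_0\le m\le n/2,\qquad 8n\le km\le16An .$$
Every such pair satisfies $k\ge16$, $n>4k\,\mathbb E[X]$, and $\min_{1\le l\le8n/k}\nu_l\ge\nu_m/D$. Each $k$ occurs in at most $16An/k$ pairs. Averaging the bound of lemma 2 over these pairs gives
$$P(S_k=n)\ge\frac cn\sum_{m:(k,m)\in\mathcal P}\nu_m .$$
Multiply by $\kappa_k$, sum over $k$, and use (7) with $y=8n/m$:
$$P(N=n)\ge\frac cn\sum_{m_0\le m\le n/2}\nu_mP(Km\ge8n).$$
The same sum over all $m\ge1$ equals $G(8n)$. The terms with $m>n/2$ total at most $\bar\nu(n/2)$, which is $o(G(8n))$ by (d). The terms with $m<m_0$ total at most $P(Km_0\ge8n)$, a fixed multiple of the term with $m=m_0$. Consequently $P(N=n)\ge cG(8n)/n$ for large $n$.

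Finally, $[x/2,x]$ contains at least $\lfloor x/2\rfloor$ integers, so $\sup_{m\ge x}\nu_m\le D\bar\nu(x/2)/\lfloor x/2\rfloor$ for $x\ge2$. By (4) and (d),
$$P(M_n\ge\epsilon n)\le\frac C\epsilon\cdot\frac{\bar\nu(\epsilon n/2)}{G(8n)}\to0 .\qquad∎$$

*Proof of lemma 2.* The first atom will supply the bulk of the sum. The next two atoms will have values one and two, and their counts will correct the residue.

Let $U=\sum_{i\le k}N_i\mathbf 1(Z_i>3)$, so that
$$S_k=J_1X_1+J_2X_2+J_3X_3+U .$$
The vector $(J_1,J_2,J_3,U)$ is independent of $(X_1,X_2,X_3)$. Given $(J_1,J_2,J_3)$, the variable $U$ is a sum of $k-J_1-J_2-J_3$ draws from the stick-breaking measure built from $(V_h,X_h)_{h\ge4}$. Its conditional law thus depends only on $J_1+J_2+J_3$, and its conditional mean is at most $k\,\mathbb E[X]$.

Fix integers $j\in[k/8,k/4]$, $t\in[k/2,5k/8]$, and $u\in[0,2k\,\mathbb E[X]]$. The interval $[t/4,3t/4]$ has length at least $j$, so it contains an integer $b$ such that $j$ divides $n-t-b-u$. Since $t+b+u\le4k\,\mathbb E[X]<n$, the quotient $l=(n-t-b-u)/j$ lies in $[1,8n/k]$. The event
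$$\{(J_1,J_2,J_3)=(j,\,t-b,\,b),\quad U=u,\quad(X_1,X_2,X_3)=(l,1,2)\}$$
implies $S_k=n$. These events are disjoint for different $(j,t,u)$.

Each of $j$, $t-b$, $b$, and $k-j-t$ is at least $k/8$. By (3), each of the three beta-binomial masses is at least $c/k$. The event therefore has probability at least
$$ck^{-3}\,P(U=u\mid J_1+J_2+J_3=j+t)\min_{1\le l\le8n/k}\nu_l .$$
By Markov's inequality, the conditional probabilities sum over $u$ to at least $1/2$. There are at least $(k/16)^2$ pairs $(j,t)$, and summing over them proves the lemma. ∎

*Proof of corollary 1.* Let $\phi(x)=\mathbb E[e^{-x/X}]$. For negative binomial $K$, there are $\lambda_1,\lambda_2>0$ with $ce^{-\lambda_1y}\le P(K\ge y)\le Ce^{-\lambda_2y}$ for all $y\ge0$. Thus $c\phi(\lambda_1x)\le G(x)\le C\phi(\lambda_2x)$, and (d) is equivalent to $\bar\nu(\epsilon x)=o(\phi(x))$ for every $\epsilon>0$. Splitting according to whether $X\ge\epsilon x$ gives
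$$e^{-2/\epsilon}\,\bar\nu(\epsilon x)\le\phi(2x)\le\bar\nu(\epsilon x)+e^{-1/\epsilon}\phi(x).$$
Hence (d) is equivalent to $\phi(2x)=o(\phi(x))$. ∎

## Appendix D: Proofs for the Size of the Largest Cluster

### D.1 The Growth Rate

*Proof of theorem 3.* Put $k_n=n/m_n$, so that $\beta m_n^\gamma=\lambda k_n/\gamma$. Both $k_n$ and $m_n$ grow as positive powers of $n$.

Fix $\ell\ge1$. Take $k=\lceil k_n\rceil$ and $m=\lfloor n/k\rfloor$, and write $n-km=i\ell+j$ with $0\le j<\ell$. Then $m\sim m_n$ and $0\le i\le k/\ell$. By (6), $\log P(N=n)\ge-\lambda k_n(1+1/\ell+1/\gamma+o(1))$. Since $\ell$ is arbitrary,
$$\log P(N=n)\ge-\lambda k_n\big(1+1/\gamma+o(1)\big). \tag{8}$$

Let $F(x,y,z)=x+(y^\gamma+z^\gamma)/\gamma$. For each $\delta\in(0,1)$, inequality (5) gives
$$P(N=n,K=k,M=m,M'=m')\le C_\delta\,n^2\exp\Big\{-(1-\delta)\lambda k_nF\Big(\frac k{k_n},\frac m{m_n},\frac{m'}{m_n}\Big)\Big\}.$$
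At most $n^3$ triples $(k,m,m')$ are possible, and all satisfy $km\ge n$. On the set $\{x,y,z\ge0,\ xy\ge1\}$, the function $F$ has compact sublevel sets and attains its minimum $1+1/\gamma$ only at $(1,1,0)$. Its infimum outside any neighborhood of that point is therefore strictly larger. Choosing $\delta$ small and dividing by the lower bound in (8), we find that
$$(K_n/k_n,\ M_n/m_n,\ M_n'/m_n)\to(1,1,0)\quad\text{in probability}.$$

Let $K_n'$ count the clusters smaller than $M_n$. Then $K_n'(M_n-M_n')\le K_nM_n-n=o_p(n)$. Thus $K_n'=o_p(k_n)$, and $R_n\le K_n'M_n=o_p(n)$. ∎

### D.2 The Fluctuations

Under the assumptions of theorem 4, put $\lambda=-\log q$ and $\beta=-\log p$. Then $\kappa_k\asymp k^{a-1}e^{-\lambda k}$, $\nu_m\asymp m^{r-1}e^{-\beta m}$, and $m_n=\sqrt{\lambda n/\beta}$. Define
$$\mathcal E_n(m,d)=\frac{(m-m_n)^2}{\sqrt n}+\sqrt d,\qquad \mathcal E_n^*=\min_{m_n/2\le m\le2m_n}\mathcal E_n(m,\ n\bmod m),$$
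where the minimum is over integers. Theorem 4 follows from one probabilistic lemma and one arithmetic lemma.

**Lemma 3.** *There is a constant $C$ such that $P\big(\mathcal E_n(M_n,R_n)\le C(\mathcal E_n^*+\log n)\big)\to1$.*

**Lemma 4.** *There is a constant $C$, depending only on $\lambda/\beta$, with the following property. For each fixed $L\ge1$ and all large $Y$, all but at most $CY/L$ integers $n\in(Y,2Y]$ admit an integer $m$ with*
$$|m-m_n|\le CY^{3/10}\qquad\text{and}\qquad n\bmod m\le CLY^{1/5}.$$

When $\lambda=\beta$, lemma 4 concerns Chan's "almost squares": integers near $x$ that are products of two factors within $O(x^\theta)$ of $\sqrt x$. Chan [13] conjectured that the gaps between them have exponent $1/2-\theta$ for $1/4\le\theta<1/2$. For almost all intervals, [14] obtains the exponent $1-2\theta$, up to logarithms. We need the conjectured exponent at $\theta=3/10$, but only for most intervals, and we prove this directly.

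*Proof of theorem 4.* Taking $m=\lceil m_n\rceil$ shows that $\mathcal E_n^*=O(n^{1/4})$. Part (i) follows from lemma 3.

For (ii), choose $L$ so that lemma 4 has at most $\eta Y/2$ exceptions. The remaining $n$ satisfy $\mathcal E_n^*=O_\eta(Y^{1/10})$. By lemma 3, there is $B_1=B_1(\eta)$ such that, for large $Y$ and each such $n$,
$$|M_n-m_n|\le B_1Y^{3/10}\qquad\text{and}\qquad R_n\le B_1Y^{1/5} \tag{9}$$
with probability at least $1-\eta$. On this event $R_n<M_n$, so $R_n=n\bmod M_n$.

For fixed $x,y>0$, we count the $n\in(Y,2Y]$ that admit an $m$ with $|m-m_n|\le xY^{3/10}$ and $n\bmod m\le yY^{1/5}$. For large $Y$, such an $m$ satisfies $m\asymp Y^{1/2}$. Given $m$, the first condition confines $n$ to an interval of length $CxY^{4/5}$. For large $Y$, the count is therefore at most
$$CY^{1/2}\,(CxY^{3/10}+2)\,(yY^{1/5}+1)\le CxyY,$$
with $C$ independent of $x$ and $y$.

Apply this with $(x,y)=(\delta,B_1)$ and with $(x,y)=(B_1,\delta)$. For small $\delta$, at most $\eta Y/2$ further integers are excluded. For every other $n$, (9) forces $|M_n-m_n|>\delta Y^{3/10}$ and $R_n>\delta Y^{1/5}$. Since $n\asymp Y$, part (ii) follows. ∎

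*Proof of lemma 3.* Put $\sigma=2\sqrt{\lambda\beta}$. Whenever $n=km+d$,
$$\lambda k+\beta m=\sigma\sqrt n+\frac{\beta(m-m_n)^2}{m}-\frac{\lambda d}{m}. \tag{10}$$

Let $m$ attain $\mathcal E_n^*$, and let $d=n\bmod m$. Put $\ell=\lfloor\sqrt d\rfloor+1$ and write $d=i\ell+j$ with $0\le j<\ell$, so that $i,j\le\sqrt d$. By (6) and (10), for large $n$,
$$P(N=n)\ge n^{-C}\exp\big(-\sigma\sqrt n-C\mathcal E_n^*\big). \tag{11}$$

For the upper bound, theorem 3 lets us restrict attention to $m\in[m_n/2,2m_n]$ and $d\le n/4$. On $\{N=n,M=m,R=d\}$, exactly $k=(n-d)/m$ clusters have size $m$. If $K=k+j$ and $M'=m'$, then $jm'\ge d$. The arithmetic–geometric mean inequality gives $\lambda j+\beta m'\ge\sigma\sqrt d$. Summing (5) over $j$ and $m'$, we obtain
$$P(N=n,M=m,R=d)\le n^C\exp\big(-\lambda k-\beta m-\sigma\sqrt d\big).$$
In our range, $\lambda d/m\le\sigma d/\sqrt n\le\sigma\sqrt d/2$. By (10), the right side is thus at most $n^C\exp\big(-\sigma\sqrt n-c\,\mathcal E_n(m,d)\big)$. Dividing by (11) gives
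$$P(M_n=m,\ R_n=d)\le n^C\exp\big(C\mathcal E_n^*-c\,\mathcal E_n(m,d)\big).$$
A union bound over at most $n^2$ pairs $(m,d)$ proves the lemma. ∎

*Proof of lemma 4.* Constants in this proof do not depend on $L$, and $Y$ is large in terms of $L$. Set
$$T=\lceil Y^{3/10}\rceil,\qquad H=\lfloor T/L\rfloor,\qquad\Delta=\lceil Y^{4/5}\rceil .$$
Cover the integers in $(Y,2Y]$ by $O(Y/\Delta)$ blocks $I=\{n_0+1,\dots,n_0+\Delta\}$ with $n_0\asymp Y$. For a given block, let $\mathcal M$ consist of the $T$ consecutive integers starting at $\lceil m_{n_0}\rceil$. For $m\in\mathcal M$ and $n\in I$, we have $m\asymp Y^{1/2}$ and $|m-m_n|\le CY^{3/10}$.

Call $n\in I$ *bad* if the fractional part of $n/m$ exceeds $2/H$ for every $m\in\mathcal M$. If $n$ is not bad, then $n\bmod m\le2m/H\le CLY^{1/5}$ for some $m\in\mathcal M$. It suffices to show that $I$ contains at most $C\Delta/L$ bad integers.

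**Reduction to a mean square.** We use Selberg's minorant [15, chapter 1]. For any arc of length $\rho<1$ in $\mathbb R/\mathbb Z$, there is a real trigonometric polynomial of degree at most $H$ that lies below the indicator of the arc and has integral $\rho-1/(H+1)$. Let $\psi(x)=\sum_{|h|\le H}c_he^{2\pi ihx}$ be this polynomial for the arc $[0,2/H]$. Then $c_0\ge1/H$ and $|c_h|\le\int_0^1|\psi|\le3/H$. Define
$$\Phi(n)=\sum_{m\in\mathcal M}\sum_{h=1}^Hc_he^{2\pi ihn/m}.$$
If $n$ is bad, then $Tc_0+2\operatorname{Re}\Phi(n)=\sum_{m\in\mathcal M}\psi(n/m)\le0$. Hence $|\Phi(n)|\ge T/(2H)$.

Let $\omega(n)=(\sin(\pi x)/(\pi x))^2$, evaluated at $x=(n-n_0)/(2\Delta)$. This weight is nonnegative and is at least $4/\pi^2$ on $I$. By Poisson summation,
$$\Big|\sum_{n\in\mathbb Z}\omega(n)e^{2\pi in\xi}\Big|=2\Delta\,(1-2\Delta|\xi|)_+\qquad\text{for }|\xi|\le\tfrac12 .$$
All frequencies $h/m$ lie in $(0,1/2)$. Expanding $\sum_n\omega(n)|\Phi(n)|^2$ therefore gives
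$$\sum_{n\in I}|\Phi(n)|^2\le C\Delta H^{-2}Q, \tag{12}$$
where $Q$ counts the quadruples with $1\le h,h'\le H$, $m,m'\in\mathcal M$, and $|h/m-h'/m'|\le1/\Delta$.

**Counting the quadruples.** Each quadruple satisfies $|hm'-h'm|\le W$, where $W=CY^{1/5}$. We show that $Q\le CHT$.

If $h=h'$, then $|m-m'|\le W/h$. These quadruples number at most $\sum_{h\le H}T(1+2W/h)$. This is at most $CHT$, because $W\log Y=o(H)$.

By symmetry, it remains to treat $h'<h$. We have
$$(h-h')m'=(hm'-h'm)+h'(m-m')\le W+hT .$$
Since $m'\ge2W$, it follows that $h-h'\le ChT/Y^{1/2}$. Each $h$ thus admits at most $ChT/Y^{1/2}$ values of $h'$.

Fix such a pair and let $g=\gcd(h,h')$. Then $g\le h-h'\le CY^{1/10}\le W$. The integer $hm'-h'm$ is a multiple of $g$, so it takes at most $3W/g$ values. Each value determines $m$ modulo $h/g$, and $m$ then determines $m'$. Since $h\le T$, each value arises from at most $1+Tg/h\le2Tg/h$ pairs $(m,m')$. Each pair $(h,h')$ therefore contributes at most $6WT/h$ quadruples, for a total of at most
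$$\sum_{h\le H}\frac{ChT}{Y^{1/2}}\cdot\frac{6WT}{h}\le CHT\,\frac{WT}{Y^{1/2}}\le CHT .$$

Substituting $Q\le CHT$ into (12), we find that the number of bad integers in $I$ is at most
$$\Big(\frac{2H}{T}\Big)^2\cdot\frac{C\Delta T}{H}\le\frac{C\Delta}{L}.\qquad∎$$
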